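# The Constrained Shortest Path Problem: Local Lagrangian Multipliers and an Õ(m/ε) Approximation Scheme for Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the constrained shortest path (CSP) problem we seek a cheapest $s$-$t$ path whose delay does not exceed a bound $T$. On a network with $n$ nodes and $m$ links, the classical approximation schemes take time of order $mn/\varepsilon$. We give a deterministic scheme for arbitrary directed networks with positive integer costs and delays. It meets the delay bound exactly, exceeds the optimum cost by a factor of at most $1+\varepsilon$, and uses $O(m\varepsilon^{-1}\log^{10}(mT/\varepsilon))$ arithmetic operations. With the largest link weight in place of $T$, the same bound suffices to approximate the cost-delay trade-off curves from the source to all nodes. On sparse networks this matches the worst-case length of the output up to logarithmic factors. The scheme runs Dijkstra's algorithm on aggregated weights and bisects the Lagrangian multiplier separately at each node and in each range of cost.

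**Keywords:** Constrained shortest path problem, Lagrangian relaxation, approximation scheme, bicriteria optimization.

## I. Introduction

The CSP problem is the basic model for routing under a quality of service guarantee. It is NP-hard, but the dynamic program of Joksch [8] solves it in $O(mC)$ time when the costs are positive integers and the optimum is at most $C$.

Approximation schemes round the costs before running this program. Warburton [13] gave the first fully polynomial scheme, and Hassin [7] improved it. Lorenz and Raz [11] obtained the bound $O(mn(\log\log n+1/\varepsilon))$, and Xue et al. [15] reduced $\log\log n$ to $\log\log\log n$. Ergun, Sinha and Zhang [4] obtained $O(mn/\varepsilon)$ for acyclic networks. Goel et al. [5] treated the variant in which the cost is at most optimal and the delay may reach $(1+\varepsilon)T$. The term $mn/\varepsilon$ has the same cause in all these algorithms: every link of a path contributes a rounding error.

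Faster algorithms are known if both the cost and the delay may be exceeded by a factor $1+\varepsilon$. Bernstein [3] gave an almost linear algorithm for undirected networks. Ashvinkumar, Bernstein and Karczmarz [2] went below $mn$ for directed networks. Recently Ashvinkumar [1] obtained the deterministic bound $\tilde O(m/\varepsilon^{9})$, where $\tilde O$ hides logarithmic factors, including those in the weights. These algorithms may return an infeasible path.

Another line of work uses Lagrangian relaxation. The LARAC algorithm [6], [9] finds the best multiplier by a sequence of shortest path computations, but it leaves a duality gap. Xiao, Thulasiraman, Xue and Jüttner [14] studied this algorithm and a bisection variant, LARAC-BIN. They proposed closing the gap by passing the Lagrangian bounds to the scheme of [11], and reported considerable experimental speedups. Their last step is still the dynamic program, so the term $mn/\varepsilon$ remains. This raises the question of whether aggregated weights can also speed up that step.

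We show that they can. For positive integer weights we obtain a deterministic $\tilde O(m/\varepsilon)$ scheme that never violates the delay bound. Compared with [11] and [15], a polylogarithmic factor replaces the factor $n$. Compared with [1], one of the two approximations disappears and $\varepsilon^{-9}$ becomes $\varepsilon^{-1}$. Unlike the bounds of [11] and [15], ours depends on $\log T$.

We represent a path by the point (cost, delay) and approximate the trade-off curve of each node from below by line segments. The lower of two parallel lines stays lower when a link is appended, so the higher line can be discarded without error. The difficulties are the corners of the curve and the number of slopes. We handle corners by bisecting the multiplier, and we remove surplus slopes by replacing them with coarser ones. Only logarithmically many of these operations occur in the history of any point, however many links its path has. Slope bisection is familiar from the approximation of convex functions [12]. One step in the proof of Claim 7 adapts the device of Kellerer et al. [10] of bracketing a value by two nearby attainable values.

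The paper is organized as follows. Section II states an additive form of the result. Section III introduces the tools, and Sections IV and V give the two passes of the algorithm. Section VI proves its correctness and complexity. Section VII derives the approximation schemes, and Section VIII is a summary.

## II. The CSP Problem and an Additive Approximation

Consider a directed network with source $s$, in which each link $e$ has a positive integer cost $c_e$ and a positive integer delay $d_e$. We assume that $m\ge 2$ and that every node is reachable from $s$. The cost and delay of a path or walk $p$ are denoted by $c(p)$ and $d(p)$.

**Constrained Shortest Path Problem (CSP):** Given a node $t$ and an integer $T\ge1$, minimize $c(p)$ over the $s$-$t$ paths with $d(p)\le T$. The minimum is denoted by OPT.

A path $p$ *realizes* a pair $(x,y)$ if $c(p)\le x$ and $d(p)\le y$. Sections III to VI prove the following theorem.

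**Theorem 1**: Let $C$, $T$ and $1/\varepsilon$ be positive integers. With $O(m\varepsilon^{-1}\log^{9}(mCT/\varepsilon))$ arithmetic operations one can compute a list of pairs for each node $v$ such that:

a) Every listed pair is realized by an $s$-$v$ path, which can be recovered in $O(C+\log(CT/\varepsilon))$ operations.

b) For every $s$-$v$ path $p$ with $c(p)\le C$ and $d(p)\le T$, some listed pair $(x,y)$ has $x\le c(p)+\varepsilon C$ and $y\le d(p)$.

We work in the plane with cost as abscissa and delay as height. A point $z$ has coordinates $x(z)$ and $y(z)$. All distances and lengths are horizontal. The translate of a point or curve $Z$ by $(c_e,d_e)$ is written $Z+e$.

For a multiplier $\lambda>0$, the *aggregated weight* of $z$ is
$$b_\lambda(z)=y(z)+\lambda x(z).$$
This is proportional to the aggregated cost of [14] for the multiplier $1/\lambda$. A *$\lambda$-line* is a line on which $b_\lambda$ is constant. We identify lines and curves with the functions whose graphs they are.

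## III. Multipliers, Windows and Sweeps

Set
$$J=\left\lceil 2\log_2\frac{16CT}{\varepsilon}\right\rceil,\qquad A=\frac{\varepsilon C}{2J+2},\qquad w=\frac{A}{J(J+3)(2J+4)},$$
and let $\ell_j=(J+1-j)(2J+4)w$ for $1\le j\le J+1$. Since $J\ge8$ and $2^{J/2}\ge J+1$, we have
$$\ell_j-\ell_{j+1}=(2J+4)w,\quad \ell_{J+1}=0,\quad A=(J+3)\ell_1\le \frac{C}{18},\quad 2^J\ge 8C,\quad A2^J>T+1. \tag{1}$$

**Windows:** Divide $[0,3C]$ into closed intervals of length $w$, called windows. There are $O(J^4/\varepsilon)$ of them. The midpoint of a window $I$ is $x_I$.

**Multipliers:** The multipliers of *level* 0 are the numbers $2^i$ with $|i|\le J$. For these we put $\eta_\lambda=0$. For $1\le j\le J$, the multipliers of level $j$ are
$$\lambda=2^i(1+k2^{-j}),\qquad -J\le i<J,\quad 0<k<2^j,\quad k \text{ odd}.$$
We call $i$ the *class* of $\lambda$, and put $\eta_\lambda=2^{i-j}$ and $\lambda^\pm=\lambda\pm\eta_\lambda$.

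Both $\lambda^+$ and $\lambda^-$ are multipliers of smaller level in $[2^i,2^{i+1}]$. If one of them has positive level, its value of $\eta$ is at least $2\eta_\lambda$. For $j<J$, the numbers $\lambda\pm\eta_\lambda/2$ are multipliers of level $j+1$.

The *wedge* at a point $z$ is the function
$$V_{\lambda,z}(x)=y(z)-\lambda(x-x(z))+\eta_\lambda|x-x(z)|.$$
At positive levels, its left side is a $\lambda^+$-line and its right side is a $\lambda^-$-line.

**The bowl:** Let $B$ be the convex piecewise linear function with $B(kA)=A2^{J+1-k}$ for $k=0,\dots,2J+1$, with its last side continued to the abscissa $3C$. Its sides have the multipliers of level 0. By (1),
$$B>-\tfrac12,\qquad B>T+1 \text{ on } [0,A],\qquad B\le\tfrac12 \text{ on } [(2J+1)A,\,3C]. \tag{2}$$
The corner between the multipliers $2^{i+1}$ and $2^i$ has abscissa at least $A$ and height $A2^{i+1}$. Within distance $A$ of this corner, $B$ is the wedge for the level 1 multiplier $3\cdot2^{i-1}$. We start from $B$ instead of the point $(0,0)$, and the offsets of its corners will absorb all later errors.

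**Sweeps:** A *label* consists of a node $v$, a window $I$, a multiplier $\lambda$, and a point or segment on a $\lambda$-line. Its *key* is the height of that line at $x_I$, and its *cell* is $(v,I,\lambda)$. Only cells that receive a label are considered.

A *sweep* of level $j$ handles the labels whose multipliers have level $j$. It visits the windows from left to right and takes the labels of each window from a heap in order of key. The first label taken at $v$ in $I$ is the *leader* of $(v,I)$. If its multiplier is $\mu$, the cell $(v,I,\lambda)$ is *open* when
$$j=0\quad\text{or}\quad|\lambda-\mu|\le2(\eta_\lambda+\eta_\mu),$$
and *closed* otherwise.

An open cell is *scanned* once, when its first label is taken. Scanning sends labels with the same multiplier across the links leaving $v$. We shall see that each new label has a later window or a strictly larger key. Hence the leader has the least key of all labels at $(v,I)$ in this sweep.

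**Claim 1**: If one sweep is made for each level, the total number of open cells at any $(v,I)$ is $O(J)$.

***Proof***: Levels 0 to 3 have $O(J)$ multipliers altogether. For $j\ge4$, an open cell satisfies $|\lambda-\mu|\le2^{1-j}(\lambda+\mu)$. Thus $\mu/2\le\lambda\le2\mu$ and $|\lambda-\mu|\le6\mu2^{-j}$. The multipliers of level $j$ in this range are at least $\mu2^{-j-1}$ apart, so there are $O(1)$ of them. ■

**The envelope:** For the analysis only, certain curves on closed intervals are *registered* at nodes. The bowl is registered at $s$. After the algorithm has finished, translate every registered curve along every walk from its node to $v$, including the empty walk. Let $g_v(x)$ be the least height at $x$ of these translates, or $\infty$ if there is none. Only finitely many walks matter for a given $x$. For every link $e=(u,v)$,
$$g_v(x+c_e)\le g_u(x)+d_e. \tag{3}$$

A label in a closed cell will be replaced by part of a line of smaller level, called a *cut*. The next claim shows that the ends of a cut do not fall below the envelope.

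**Claim 2**: Let $(v,I,\lambda)$ be a closed cell whose leader has multiplier $\mu>\lambda$. Let $z_0$ lie on the line of the leader and $z$ on the line of a label of the cell, both within distance $r$ of $x_I$. Let $H$ be the $\lambda^+$-line through $z$. Suppose that
$$g_v\le V_{\mu,z_0}\text{ on }[x_I-R,x_I+R]\qquad\text{and}\qquad g_v\le H\text{ on }[x_I-R,x(z)].$$
Then $g_v(x)\le H(x)$ whenever $r\le|x-x_I|\le R$. For $\mu<\lambda$ the same holds with the $\lambda^-$-line, and with $[x(z),x_I+R]$ as the second interval.

***Proof***: For $x\le x_I-r$ the conclusion is part of the hypothesis. Let $x=x_I+h$ with $r\le h\le R$, and let $k_0\le k$ be the keys of the leader and the label. Both $z_0$ and $z$ are within distance $2h$ of $x$. Since the cell is closed,
$$g_v(x)\le V_{\mu,z_0}(x)\le k_0-(\mu-2\eta_\mu)h\le k-(\lambda+2\eta_\lambda)h\le H(x).$$
For $\mu<\lambda$, take $x=x_I-h$ and use $k_0+(\mu+2\eta_\mu)h\le k+(\lambda-2\eta_\lambda)h$. ■

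The algorithm is outlined in Fig. 1.

```
Procedure LOCAL-LARAC(s, C, T, ε)
  discard the links with cost above C or delay above T
  emit the sides of the bowl at s
  make the corners of the bowl seeds of level 1 at s
  for j := 1 to J do                          (Section IV)
    sweep the point labels of level j
    emit segments and create the seeds of level j + 1
  for j := J down to 0 do                     (Section V)
    sweep the segment labels of level j
  return the lists                            (Section VI)
end procedure
```

Fig. 1. LOCAL-LARAC algorithm

## IV. The Refinement Pass: Propagating Corners

In this pass the labels are points. A point is placed in a window containing its abscissa, and is ignored if there is none. The sweep of level $j$ starts from labels called *seeds*. The seeds of level 1 are the corners of the bowl, with the multipliers given in Section III.

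**Description of the pass:** Level $j$ has four steps. Below, $\kappa=(v,I,\lambda)$ is an open cell.

*Step 1 (centers).* When $\kappa$ is scanned, choose its *center* $z_\kappa$ and send $z_\kappa+e$ across each outgoing link $e$.

- For $j<J$, the center is the first label taken in $\kappa$.
- For $j=J$, let $z_1$ and $z_2$ minimize $b_{\lambda^+}$ and $b_{\lambda^-}$, respectively, among the labels that $\kappa$ has received so far. The center is the intersection of the $\lambda^+$-line through $z_1$ and the $\lambda^-$-line through $z_2$.

*Step 2 (profiles).* After the sweep, compute two numbers $\beta_\kappa^\pm$ and put
$$\sigma_\kappa^\pm=\bigl(b_{\lambda^\pm}(z_\kappa)-\beta_\kappa^\pm\bigr)/\eta_\lambda .$$
For $j=J$, take $\beta_\kappa^\pm=b_{\lambda^\pm}(z_\kappa)$. For $j<J$, let $\beta_\kappa^+$ be the least of the following values:

- $b_{\lambda^+}(z)$, for each label $z$ of $\kappa$;
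- $\beta_{\kappa'}^++d_e+\lambda^+c_e$, for each label $z_{\kappa'}+e$ of $\kappa$ with $\sigma_{\kappa'}^+\le\ell_{j+1}$.

One run of Dijkstra's algorithm on the open cells computes these numbers, since the condition on $\kappa'$ can be tested when $\beta^+_{\kappa'}$ becomes final. A separate run computes $\beta_\kappa^-$, with $\lambda^-$ and $\sigma^-$ in place of $\lambda^+$ and $\sigma^+$.

The *profile* of $\kappa$ is the convex function
$$F_\kappa(x)=\max\{\beta_\kappa^+-\lambda^+x,\;\; b_\lambda(z_\kappa)-\lambda x,\;\; \beta_\kappa^--\lambda^-x\}.$$
Its left corner $z_\kappa^+$ and right corner $z_\kappa^-$ lie on the $\lambda$-line through the center. Their abscissas are $x(z_\kappa)-\sigma_\kappa^+$ and $x(z_\kappa)+\sigma_\kappa^-$.

*Step 3 (bisection).* The cell is *short* if both $\sigma_\kappa^+$ and $\sigma_\kappa^-$ are at most $\ell_{j+1}$, and *long* otherwise. All open cells of level $J$ are short. A long cell creates two seeds of level $j+1$ at $v$: the point $z_\kappa^+$ with multiplier $\lambda+\eta_\lambda/2$, and the point $z_\kappa^-$ with multiplier $\lambda-\eta_\lambda/2$. Its middle side is longer than $\ell_{j+1}$. Hence the wedge of each seed agrees with $F_\kappa$ within distance $\ell_{j+1}$ of the seed.

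*Step 4 (segments).* The *shape* of a label $z_{\kappa'}+e$ sent by a short cell is $F_{\kappa'}+e$. The shape of any other label $z$ is $V_{\lambda,z}$, with both corners at $z$. In either case the corners lie on the $\lambda$-line of the label, within distance $\ell_{j+1}$ of it.

- For each open cell $\kappa$, register at $v$ the part of $F_\kappa$ within distance $\ell_{j+1}+w$ of the center. *Emit* at $v$ the at most three segments that form $F_\kappa$ within distance $\ell_{j+1}+3w$ of the center.
- For each label of a closed cell $(v,I,\lambda)$, let $H$ be the line through the left side of its shape if the leader has the larger multiplier, and through the right side otherwise. Register at $v$ the part of $H$ within distance $\ell_{j+1}+w/2$ of $x_I$. Emit at $v$ the part within distance $\ell_{j+1}+3w$. Note that $H$ is nowhere above the shape.

The emitted segments are the input of the second pass.

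**Claim 3**: Each label sent in Step 1 has a later window or a strictly larger key than the label just taken. For every open cell $\kappa$ of level $j$, the center has its abscissa in the window of $\kappa$, we have $0\le\sigma_\kappa^\pm\le\ell_{j+1}+w$, and $F_\kappa$ is nowhere above the shape of any label of $\kappa$.

***Proof***: Write $\eta=\eta_\lambda$, so that $b_{\lambda^\pm}(z)=b_\lambda(z)\pm\eta x(z)$.

Let $j<J$. A link increases $b_\lambda$ by $d_e+\lambda c_e>0$. This gives the first statement and shows that the center minimizes $b_\lambda$ in its cell. Every label $z$ of $\kappa$ therefore satisfies
$$b_{\lambda^\pm}(z)\ge b_{\lambda^\pm}(z_\kappa)-\eta w.$$
Each candidate for $\beta^\pm_\kappa$ is at least $b_{\lambda^\pm}(z)-\eta\ell_{j+1}$ for some label $z$, and $b_{\lambda^\pm}(z_\kappa)$ is itself a candidate. This proves the bounds on $\sigma_\kappa^\pm$. By construction, none of the three lines of $F_\kappa$ is anywhere above the shape of a label.

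Let $j=J$. From $2\eta\,x(z_\kappa)=b_{\lambda^+}(z_1)-b_{\lambda^-}(z_2)$ and the choice of $z_1,z_2$, we get
$$x(z_1)\le x(z_\kappa)\le x(z_2),\qquad b_\lambda(z_\kappa)\ge b_\lambda(z_i)-\eta w\quad(i=1,2). \tag{4}$$
Let $k$ be the key of the label just taken. A label sent into the same window has key at least $k-\eta w+\lambda$, which is at least $k+\eta w$ by (1). This proves the first statement.

It also shows that any label reaching $\kappa$ after its scan has key at least $k+\eta w$. Its values $b_{\lambda^\pm}$ are then no smaller than those of the first label. So $\beta_\kappa^\pm$ is the minimum of $b_{\lambda^\pm}$ over all labels of $\kappa$. All profiles and shapes of level $J$ are wedges, and the claim follows. ■

**Claim 4**: The following hold at every node $v$ and level $j$.

a) For every label $z$, we have $g_v\le V_{\lambda,z}$ within distance $\ell_j$ of $z$.

b) For every open cell $\kappa$, we have $g_v\le F_\kappa$ on $[x(z_\kappa^+)-\ell_j,\;x(z_\kappa^-)+\ell_j]$.

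c) For every cut $H$ made in a window $I$, we have $g_v\le H$ within distance $\ell_j-w/2$ of $x_I$.

***Proof***: We use induction on $j$. Part (a) holds for the seeds of level 1 because $\ell_1\le A$. For later seeds it follows from Step 3 and from (b) at the previous level. For $j<J$, every label is a translate of a seed along a walk, so (3) gives (a).

We prove (b) on the left of the center; the right is symmetric. The middle side of $F_\kappa$ is registered, by Claim 3. It remains to show that $g_v\le L$ on $[x(z_\kappa^+)-\ell_j,\,x(z_\kappa^+)]$, where $L$ is the line through the left side.

For $j<J$, proceed in order of $\beta_\kappa^+$. The line $L$ passes through a point $z'$ that is either a label of $\kappa$ or a translated corner $z_{\kappa'}^++e$ with $\sigma^+_{\kappa'}\le\ell_{j+1}$. By (a), or by induction and (3),
$$g_v\le L\quad\text{on }[x(z')-\ell_j,\;x(z')].$$
We have $b_\lambda(z')\ge b_\lambda(z_\kappa)$, and $b_\lambda$ decreases to the right along $L$. Hence $x(z')\le x(z_\kappa^+)$. Also $x(z')\ge x(z_\kappa)-\ell_{j+1}-w$. The part of $L$ between $z'$ and $z_\kappa^+$ is therefore registered, and (b) follows.

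For $j=J$, prove (a) and (b) together in the order of scanning. The same argument gives (b), with $z'=z_1$ and with (4) locating $z'$. Then (3) gives (a) for the labels sent.

For (c), apply Claim 2 with $r=\ell_{j+1}+w/2$ and $R=\ell_j-w/2$. Take $z_0$ to be the leader and $z$ the corner of the shape that lies on $H$. The hypotheses follow from (a), (b) and (3). The remaining part of $H$, within distance $r$ of $x_I$, is registered. ■

## V. The Coarsening Pass: Propagating Segments

A segment at $v$ with a multiplier $\lambda$ of level $j$ is *supported* if, for each of its points $z$, we have $g_v\le V_{\lambda,z}$ within distance $2jw$ of $z$. In particular, a supported segment is nowhere below $g_v$.

**Claim 5**: Every emitted segment is supported.

***Proof***: The sides of the bowl have level 0 and are registered. Let $z$ be a point of any other emitted segment, and let $\mu$ be the multiplier of that segment. Let $F$ be the profile or line from which it was taken. By Claim 4 and (1), $g_v\le F$ within distance $2Jw$ of $z$. This suffices if $\mu$ has level 0. Otherwise every slope of $F$ differs from $-\mu$ by at most $\eta_\mu$, so $F\le V_{\mu,z}$. ■

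**Description of the pass:** The labels are now segments. A segment *spans* a window if its range of abscissas contains the window. Each emitted segment becomes a label at its node in every window that it spans. Segments are never trimmed to their windows.

The levels are swept from $J$ down to 0. When the first label of a cell $(v,I,\lambda)$ is taken, let $U$ be the union of the labels of the cell with that key. These are collinear and span $I$, so $U$ is a segment. It is covered by two of them, to which we keep pointers.

1. If the cell is open, send $U+e$ across each outgoing link $e$. It becomes a label in every window that it spans and that meets $I+c_e$. There are at most three such windows.
2. If the cell is closed, let $\mu$ be the multiplier of the leader. For $\mu>\lambda$, let $H$ be the $\lambda^+$-line through the point of $U$ at the left end of $I$. For $\mu<\lambda$, use the $\lambda^-$-line and the right end. Thus $H\le U$ on $I$. Register $H$ on $I$ at $v$. Make its part within distance $3w/2$ of $x_I$ a label at $v$, in the window $I$ only.

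A label sent by rule 1 has a later window or a strictly larger key. A label made by rule 2 belongs to a later sweep. Hence $U$ contains all labels of least key that the cell ever receives.

**Claim 6**: Every label of this pass is supported.

***Proof***: The initial labels are supported by Claim 5. Unions preserve the property, and so do translations along links, by (3).

Consider a cut made at level $j$. Apply Claim 2 with $r=w/2$ and $R=2jw$, taking $z_0$ to be the point of the leader at $x_I$ and $z$ the chosen point of $U$. The hypotheses hold because the leader and $U$ are supported. Since $H$ is registered on $I$, we obtain $g_v\le H$ within distance $2jw$ of $x_I$. The new label has a level $j'<j$, and $3w/2+2j'w\le2jw$. So it is supported. ■

## VI. Correctness and Complexity of LOCAL-LARAC

We first show that every point produced by the algorithm is backed by a walk.

**Claim 7**: Let $z$ be a point created as a label at $v$ in the first pass, whether or not it is ignored, or a point of an emitted segment or segment label at $v$. Then some $s$-$v$ walk $q$ satisfies
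$$c(q)\le x(z),\qquad d(q)<y(z)+\tfrac12.$$
It can be found in $O(x(z)+J)$ operations. In particular, $x(z)\ge0$.

***Proof***: We trace $z$ back through the computation. Whenever we undo a translation along a link, we prepend that link to $q$. The other moves are *slides* along a line or profile at a fixed node.

*Second pass.* From a union we pass to a member containing the current point. From a cut we slide to the point of $U$ that defined it, over a distance of at most $2w$. Each such slide increases the level, so there are at most $J$ of them. We arrive at an emitted segment.

*Emitted segments.* If this segment is a side of the bowl, it has level 0, and no slide has occurred. Then $z$ is the translate of a point of $B$ along $q$, and (2) proves the claim. If the segment is part of a profile, we slide to the center. If it is a cut, we slide to the corner of the shape and then to the label. This takes a distance of at most $3\ell_{j+1}+4w\le3\ell_1$.

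From here on, the multipliers of all cells that we meet have the same class $i$. So do the cells whose cuts we have already undone. Every slide thus has slopes between $-2^{i+1}$ and $-2^i$. A slide of length $h$ changes the height by at most $2^{i+1}h$.

*Level $J$.* Suppose the current point $z'$ is a label or center of level $J$. Choose a closed interval $K$ of length $w$ containing $x(z')$. Whenever a link $e$ is undone, shift $K$ by $-c_e$.

At a center, (4) shows that $K$ contains $x(z_1)$ or $x(z_2)$, because these differ by at most $w$. We continue from that label. This raises $b_\lambda$ by at most $\eta_\lambda w$. Each link shifts $K$ by at least 1, so we meet at most $3C+w+1\le8C$ centers before reaching a seed.

Let $z''$ be this seed translated along the links just undone. Both $z'$ and $z''$ have their abscissas in the original $K$. Since $8C\eta_\lambda\le2^i$,
$$x(z')\ge x(z'')-w,\qquad y(z')\ge y(z'')-\lambda w-8C\eta_\lambda w\ge y(z'')-2^{i+1}\cdot2w.$$
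The whole of level $J$ therefore loses no more than one slide of length $2w$.

*Levels below $J$.* Every label and center of these levels is an exact translate of a seed. From a seed of level $j+1$ we slide to the center of the cell that created it. By Claim 3 the distance is at most $\ell_{j+1}+w\le\ell_1$. After at most $J-1$ such slides we reach the corner of the bowl of class $i$.

The total length of the slides is at most
$$2Jw+3\ell_1+2w+(J-1)\ell_1\le(J+3)\ell_1=A.$$
The corner has abscissa at least $A$ and height $A2^{i+1}$. Hence
$$x(z)\ge A+c(q)-A,\qquad y(z)\ge A2^{i+1}+d(q)-A2^{i+1}.$$
Finally, $q$ has at most $c(q)\le x(z)$ links, which bounds the length of the trace. ■

Next we show that the algorithm finds the envelope exactly in the range that matters. A point $z$ is *visible* at $v$ if
$$y(z)=g_v(x(z)),\qquad x(z)\le2C,\qquad y(z)\le T+1.$$

**Claim 8**: A point $z$ that is visible at $v$ lies on a segment emitted at $v$, or on a segment label at $v$ whose window contains $x(z)$.

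***Proof***: A point has *margin* on a segment if it lies on the segment at distance at least $w$ from both ends. We define two states of a visible point $z$ at a node $v$.

- It is *held* if it lies on the profile of a short cell at $v$, within distance $w$ of a corner.
- It is *carried* if it has margin on the union $U$ of an open cell of the second pass at $v$ whose window contains $x(z)$.

It suffices to show that every visible point is held or carried. Every point used below has nonnegative abscissa by Claim 7 and is within distance $\ell_1$ of a visible point. So none is ignored for lack of a window. We prove three statements about a point $z$ that is visible at $v$.

**(i)** *If $z$ has margin on a segment label at $v$ whose window contains $x(z)$, then $z$ is carried.* This applies in particular when $z$ has margin on an emitted segment.

We use induction on the level. All labels of the cell span the window, and by Claim 6 none is below $g_v$. So the label containing $z$ has least key, and $z$ has margin on $U$. If the cell is open, as it always is at level 0, we are done. Otherwise $g_v\le H\le U$ at $x(z)$. Then $z$ lies on $H$ and has margin on the new label, whose level is smaller.

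**(ii)** *If $z$ lies on the profile of an open cell of level $j$ at $v$, within distance $\ell_{j+1}+2w$ of the center, then $z$ is held or carried.*

**(iii)** *If $z$ lies on the shape of a point label of level $j$ at $v$, within distance $w$ of a corner of that shape, then $z$ is held or carried.*

We prove these together by downward induction on $j$. In (ii), suppose that $z$ is farther than $w$ from both corners. Then it has margin on an emitted segment, and (i) applies. Otherwise, if the cell is short, $z$ is held. If the cell is long, then $j<J$ and $z$ lies on the wedge of one of its seeds, within distance $w$ of that seed. So (iii) applies at level $j+1$.

In (iii), $z$ is within distance $\ell_{j+1}+w$ of the label. If the cell $\kappa$ of the label is open, $z$ is within distance $\ell_{j+1}+2w$ of its center. By Claims 3 and 4(b),
$$y(z)=g_v(x(z))\le F_\kappa(x(z))\le y(z),$$
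so (ii) applies. If the cell is closed, $z$ is within distance $\ell_{j+1}+3w/2$ of $x_I$. By Claim 4(c) the same inequalities hold with the cut $H$ in place of $F_\kappa$. Thus $z$ has margin on the emitted part of $H$, and (i) applies.

Now let $z$ be any visible point. It is the translate along some walk of a point on a registered curve. By (3), the corresponding point at each node of this walk is visible there.

At the first node, the point is held or carried. For a profile this follows from (ii), and for a cut of either pass it follows from (i). For the bowl, (2) excludes the abscissas in $[0,A]$. So the point either has margin on a side or is within distance $w$ of a corner, and (i) or (iii) applies.

If the point is carried at one node of the walk, rule 1 of Section V supplies the hypothesis of (i) at the next node. If it is held, Step 1 of Section IV supplies the hypothesis of (iii). The claim follows by induction along the walk. ■

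**The lists:** For each node $v$ and each multiple $x$ of $w$ in $[0,2C]$, consider the segments emitted at $v$ that are defined at $x$, and the segment labels at $v$ whose window contains $x$. If there are any, let $h_v(x)$ be their least height at $x$, and put
$$\bigl(x,\ \lceil h_v(x)-\tfrac12\rceil\bigr)$$
in the list of $v$.

***Proof of Theorem 1***: Part (a) follows from Claim 7 and the integrality of the delays, after the cycles of the walk are removed.

For (b), let $x$ be the least multiple of $w$ with $x\ge c(p)+(2J+1)A$. Then $x\le c(p)+\varepsilon C\le2C$. Translating the bowl along $p$ and using (2), we get $g_v(x)\le d(p)+\frac12$. So $(x,g_v(x))$ is visible, and Claim 8 gives $h_v(x)\le d(p)+\frac12$. The listed delay is therefore at most $d(p)$.

It remains to count the operations. There are $O(J^4/\varepsilon)$ windows. By Claim 1, in each pass the open cells and the labels they send across links number $O(mJ^5/\varepsilon)$. The same bound holds for the seeds and the emitted segments.

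Each emitted segment other than a side of the bowl spans $O(\ell_1/w)=O(J^2)$ windows. The sides of the bowl together span each window at most once. The second pass thus has $O(mJ^7/\varepsilon)$ labels apart from its own cuts. Each of those cuts can be charged to a distinct label of larger level, so they increase this number by a factor of at most $J+1$.

There are therefore $O(mJ^8/\varepsilon)$ labels in all. Each needs a constant number of arithmetic, heap and search tree operations. The profiles and the lists are computed within the same bound. This gives $O(m\varepsilon^{-1}\log^9(mCT/\varepsilon))$ operations. ■

The numbers used by LOCAL-LARAC have $O(J^2)$ bits. Within a level, aggregated weights are propagated by additions and comparisons. At level $J$ this is true of the two values $b_{\lambda^\pm}$, which determine a label. Passing to another level takes a bounded number of multiplications by multipliers and divisions by powers of two, each with $O(J)$ bits.

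## VII. Closing the Gap: ε-Approximation Schemes

We now combine Theorem 1 with the usual scaling of costs [7], [11]. The scaled budget is still of order $n/\varepsilon$, but only its logarithm enters the bound for computing the lists.

**Claim 9**: Given $S>0$, an integer $T\ge1$ and $0<\varepsilon\le1$, one can compute a list of realized pairs for each node in $O(m\varepsilon^{-1}\log^9(mT/\varepsilon))$ operations, with the following property. For every $s$-$v$ path $p$ with $S/2\le c(p)\le S$ and $d(p)\le T$, the list of $v$ contains a pair $(x,y)$ with $x\le(1+\varepsilon)c(p)$ and $y\le d(p)$.

***Proof***: Let $k=\lceil6/\varepsilon\rceil$, $\delta=S/(kn)$ and $c'_e=\lceil c_e/\delta\rceil$. Apply Theorem 1 to the costs $c'$, with $C=(k+1)n$ and accuracy $1/k$. Multiply the listed abscissas by $\delta$. The resulting pairs are realized, because $c_e\le\delta c'_e$.

For $p$ as stated, $c'(p)\le c(p)/\delta+n\le C$. So some pair has $y\le d(p)$ and
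$$x\le c(p)+\delta n+\delta C/k\le c(p)+3S/k\le(1+\varepsilon)c(p).\qquad\blacksquare$$

**Theorem 2**: For directed networks with positive integer costs and delays and for $0<\varepsilon\le1$, there is a deterministic algorithm that either reports that the CSP instance is infeasible or returns an $s$-$t$ path $p$ with
$$d(p)\le T\qquad\text{and}\qquad c(p)\le(1+\varepsilon)\,\mathrm{OPT}.$$
It uses $O(m\varepsilon^{-1}\log^{10}(mT/\varepsilon))$ arithmetic operations.

***Proof***: As in [11], find the least link cost $c^*$ such that the links of cost at most $c^*$ contain a feasible path. This takes $O(\log m)$ runs of Dijkstra's algorithm on the delays, and it detects infeasibility. We have $c^*\le\mathrm{OPT}\le nc^*$.

Apply Claim 9 with $S=2^ic^*$ for $0\le i\le\lceil\log_2n\rceil$. One of these values satisfies $S/2\le\mathrm{OPT}\le S$. Among all pairs listed at $t$ with $y\le T$, take one with least $x$ and recover its path. ■

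**Theorem 3**: Suppose that all costs and delays are integers in $[1,W]$, and let $0<\varepsilon\le1$. With $O(m\varepsilon^{-1}\log^{10}(mW/\varepsilon))$ arithmetic operations one can compute, for every node $v$, a list of pairs realized by $s$-$v$ paths such that every $s$-$v$ path $p$ has a listed pair $(x,y)$ with
$$x\le(1+\varepsilon)c(p)\qquad\text{and}\qquad y\le d(p).$$

***Proof***: Apply Claim 9 with $T=nW$ and $S=2^i$ for $0\le i\le\lceil\log_2(nW)\rceil$, and merge the lists. ■

Exchanging costs and delays in Theorem 3 gives the same bound for the problem of Goel et al. [5]. For every destination we obtain a realized pair whose delay is at most $(1+\varepsilon)T$ and whose cost is at most the optimum for the bound $T$. The paths are recovered on request.

On sparse networks, explicit lists as in Theorem 3 cannot be produced faster, apart from logarithmic factors. Let $\varepsilon=1/k$, where $k\le n$ is even. Join $s$ to a hub by links of cost $k+5i$ and delay $k-i$, for $1\le i\le k/2$. Join the hub to each remaining node by a link of unit cost and delay. The costs of consecutive paths to such a node differ by a factor greater than $1+\varepsilon$, so each path needs its own pair. Here $m=O(n)$, and the lists have total length $\Omega(m/\varepsilon)$.

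## VIII. Summary

We have shown that the CSP problem with positive integer weights has a deterministic $\tilde O(m/\varepsilon)$ approximation scheme that meets the delay bound exactly. The same method approximates the trade-off curves from the source to all nodes.

The algorithm uses Lagrangian multipliers locally. Its first pass merges nearby corners of the trade-off curve and bisects the multiplier when a merged corner grows too wide. Its second pass propagates straight pieces without error and replaces surplus slopes by coarser ones. The total error depends on the number of multiplier levels, which is logarithmic, and is absorbed by the initial bowl.

The results are worst-case bounds. We have not implemented the algorithm or optimized its logarithmic factors. Our proof uses the integrality of the delays, and it leaves open whether the bound $\tilde O(m/\varepsilon)$ can be attained with no dependence on their size.
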